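# On Sharp Collection Regions Beyond Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the outcome of a regression is known only up to an interval, one can fit the model to every completion of the data and collect the results. Under squared loss this *sharp collection region* is a zonoid with explicit bounds. We show that this behaviour singles out least squares. We consider finite data sets with precise covariates and any continuous nonnegative loss of a linear predictor, assuming only that two samples have different, well separated minimizers.

Unless the loss is least squares for a transformed outcome, some collection region is nonconvex. Moreover, when the number of coefficients is part of the input, the width of the region for a single coefficient is NP-hard to approximate within any constant factor, even for nearly orthogonal designs. If the loss is not quadratic in the predictor, every nonempty compact connected set is a Hausdorff limit of regions for subvectors of coefficients, and for convex losses there are no other limits. The results cover logit, probit, Poisson, quantile, Huber and biweight regression. For quantile regression we identify the regions exactly, as the connected finite unions of polytopes.

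**Keywords:** partial identification, interval data, sharp collection region, zonoids, robust regression, generalized linear models, quantile regression, computational complexity.

## 1 Introduction

Bracketed and missing responses leave the distribution of the outcome only partly known. The methodology of partial identification [18] responds by reporting all parameter values that the observations leave possible. Schollmeyer and Augustin [21] point out that in regression this can mean two things. The *sharp marrow region* contains the parameters for which the model could be exactly true. The *sharp collection region* (SCR) contains the parameters that fit best for some completion of the data, and so remains meaningful under misspecification.

They define SCR for a general loss and then ask which sets can occur. For simple linear regression with squared loss, their answer is the zonoids. They also remark that a robust version appears difficult to obtain [21, footnote 21], and they name generalized linear models as a subject for further work.

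The theory for squared loss rests on the linearity of the fit in the outcome. Linearity gives convexity, closed-form bounds and inference through support functions [3, 6, 8, 22]. Much less is available for other losses. Bounds can be written as nonconvex programs [14], and a single candidate parameter can often be checked by a convex program [2]. For quantile regression there is a procedure based on families of linear programs [4]. Other approaches change the target, either by applying least squares to nonparametric bounds [9] or by assuming a correctly specified model, as in [11]. This leaves open whether the least squares theory has a counterpart for *any* other loss.

We show that it has none, in a class of continuous losses that needs neither convexity nor smoothness (Definition 1). Only least squares, possibly for a transformed outcome, always yields convex regions. For every other loss in the class it is NP-hard to tell whether a coefficient is almost point identified or ranges widely on both sides of zero. If the loss is not quadratic in the predictor, the regions approximate every compact connected set.

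The hardness results for regression coefficients that we know of concern interval-valued covariates [7, 13], whereas all covariates here are precise. Computing a bound is a bilevel optimization problem, and general linear bilevel programs are known to be hard [15] and to represent unions of polyhedra [1]. In those results the inner problem can be designed freely. Here it has to be an ordinary unconstrained regression, with an intercept and with a loss that is given in advance.

Our method is to make such a regression evaluate a feed-forward network whose inputs are the unknown outcomes. Two ideas come from the theory of neural networks. Geometrically decreasing weights make an energy minimizer act layer by layer [20, 23]. Monomials can be extracted from a smoothed activation function [17], and squares suffice if several layers are allowed [16]. What we add is a construction of such networks from an arbitrary loss that controls all global minimizers, with constants that do not depend on the width of the network.

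Section 2 fixes the setting, and Section 3 states the classification. Section 4 develops the networks, which Sections 5 and 6 apply to the geometry and the computation of the regions. Section 7 gives exact results for quantile regression, and Section 8 concludes.

## 2 Basic Definitions

Let $\mathcal Y\subseteq\mathbb R$ be a closed set of outcomes. A minimizer $\eta_0$ of a function $r$ on $\mathbb R$ is *well separated* if $\inf_{|\eta-\eta_0|\ge\varepsilon}r(\eta)>r(\eta_0)$ for all $\varepsilon>0$.

**Definition 1** *A **loss** is a continuous function $\ell:\mathcal Y\times\mathbb R\to[0,\infty)$ with the following property. There are two finite samples from $\mathcal Y$ whose summed losses $r_0(\eta)$ and $r_1(\eta)$ have well separated minimizers $\eta_0\ne\eta_1$.*

Thus we only ask that the model with an intercept alone can give two different, unambiguous estimates.

**Example 1** Let $\rho\ge0$ be continuous with a well separated minimizer. Then $\rho(y-\eta)$ is a loss on $\mathcal Y=\mathbb R$, as the samples $(0)$ and $(1)$ show. This includes the quantile, expectile, Huber and biweight losses. For binary outcomes, the samples $(0,0,1)$ and $(0,1,1)$ serve for the logit and probit deviances and for nonlinear least squares with a logistic mean. For the Poisson deviance, take $(1)$ and $(2)$.

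**Definition 2** *A **data set** is a list of rows $(x_i,\underline y_i,\overline y_i)$, $i=1,\dots,n$. Here $x_i\in\mathbb R^d$ has first entry $1$, and $\underline y_i\le\overline y_i$ lie in $\mathcal Y$. A **completion** $\nu$ assigns to each row a probability measure $\nu_i$ on $[\underline y_i,\overline y_i]\cap\mathcal Y$. It is **pure** if all $\nu_i$ are point masses. The **sharp collection region** is*

$$SCR=\bigcup_\nu\ \operatorname*{argmin}_{\beta\in\mathbb R^d}F_\nu(\beta),\qquad F_\nu(\beta)=\sum_{i=1}^n\int\ell(y,x_i'\beta)\,d\nu_i(y).$$

*The union over pure completions is denoted by $SCR^\circ$. A data set is **regular** if every $F_\nu$ has a minimizer and $SCR$ is bounded. A **marginal region** is the projection of the $SCR$ of a regular data set onto some of the coefficients.*

If the rows are read as a population, $SCR$ is its identification region. If they are read as a sample, $SCR^\circ$ is the set of possible estimates. We write $X$ for the design matrix. A *zonotope* is a Minkowski sum of finitely many segments, and a *zonoid* is a limit of zonotopes. All limits of sets are Hausdorff limits among nonempty compact sets.

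**Example 2** Consider simple median regression on seven observations. Four have covariate $0$ and outcome $[-1,1]$. The other three are the precise points $(1,0)$, $(-1,0)$ and $(1,2)$, which contribute

$$|\beta_1+\beta_0|+|\beta_1-\beta_0|+|\beta_1-(2-\beta_0)|.$$

This is 3-Lipschitz in $\beta_0$. The first four rows therefore force $|\beta_0|\le1$, and they force $\beta_0=t$ if all of them are completed by $t$. Given $\beta_0$, the slope is the median of $-\beta_0$, $\beta_0$ and $2-\beta_0$. Hence $SCR=\{(t,|t|):|t|\le1\}$. The regression has computed a nonlinear function of the unknown outcome.

## 3 Three Types of Loss Functions

**Definition 3** *A loss is of*

- ***type I** if $\ell(y,\eta)=A(\eta-h(y))^2+\ell_0(y)$ with a constant $A>0$;*
- ***type II** if $\ell(y,\eta)=A(y)\eta^2-2B(y)\eta+\ell_0(y)$ with nonconstant $A(y)$;*
- ***type III** if some $\ell(y,\cdot)$ is not a polynomial of degree at most two.*

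Every loss has exactly one type. Type I is least squares for the outcome $h(Y)$. Type II is least squares with outcome-dependent weights, such as $(y-\eta)^2/y^2$ on $\mathcal Y=[1,\infty)$. The losses named in Example 1 have type III, apart from the symmetric expectile, which is the squared loss.

**Theorem 3.1** *Let $\ell$ be a loss and let $k\ge1$.*

*(a) If $\ell$ has type I, the $SCR$ of every regular data set is a zonotope with explicit coordinate bounds. The limits of marginal regions in $\mathbb R^k$ are exactly the zonoids.*

*(b) If $\ell$ has type II or III, some regular data set has a nonconvex $SCR$.*

*(c) If $\ell$ has type III, every nonempty compact connected subset of $\mathbb R^k$ is a limit of marginal regions. If some $\ell(y,\cdot)$ is not a polynomial, data sets with $d=k+3$ suffice. If $\ell$ is convex in $\eta$, there are no other limits.*

*(d) Let $\ell$ have type II or III, and fix $0<\delta<1$. For regular data sets, with $d$ part of the input, it is NP-hard to distinguish between the following cases:*

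- *the last coefficient lies in $[-\delta,\delta]$ throughout $SCR$;*
- *it takes a value $\ge1$ and a value $\le-1$ on $SCR^\circ$.*

*This holds for data sets with rational covariates and with all entries in a finite set depending only on $\ell$ and $\delta$. One may further require that, after the columns of $X$ are scaled to unit length, $X'X$ is within $\delta$ of the identity in operator norm.*

Since the entries in (d) come from a fixed finite alphabet, no computability assumption on $\ell$ is needed. In logistic regression every outcome is $0$, $1$ or missing.

**Corollary 3.2** *A loss has type I if and only if the $SCR$ of every regular data set is convex. For any other loss, unless $P=NP$, no polynomial-time algorithm encloses the marginal region of a coefficient in an interval whose length is at most a constant multiple of the diameter of that region.*

**Proof:** The first statement follows from (a) and (b). An enclosure with factor $M$ separates the two cases of (d) when $\delta<1/M$. ∎

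**Remark 3.1** In [21], SCR is characterized as a monotone hull. In the same way, any region that grows with the intervals and contains the ordinary estimates for precise data must contain $SCR^\circ$. Part (d) is formulated so that it applies to such regions too.

## 4 A Network View on Regression

We first show that a suitably weighted sum is minimized layer by layer. Then we build the summands from the given loss.

### 4.1 Layered Sums

Consider finitely many real variables $\beta_v$, called *nodes*, arranged in layers $1,\dots,D$. Node $v$ has a compact interval $K_v$ as its *range* and a point $o_v\in K_v$. It *owns* $n_v\ge1$ *blocks*. A block is a continuous function $G\ge0$ of its owner and of some nodes in earlier layers, which it is said to *read*.

**Lemma 4.1** *Suppose that $C,g,\Lambda>0$ satisfy:*

- *B1: Every block is at most $C$ when all its arguments are in range.*
- *B2: If the nodes read by a block are in range and its owner $v$ is not, replacing $\beta_v$ by $o_v$ lowers the block by at least $g$.*
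- *B3: At most $\Lambda n_v$ blocks read $v$.*

*Let $W>\max\{1,\Lambda(C+g)/g\}$, and let $F$ be the sum of all blocks, with weight $W^{D-j}$ on layer $j$. Then $F$ has a minimizer. At every minimizer, each node is in range and minimizes the mean of its own blocks up to $\Lambda C/W$, the other nodes being fixed.*

**Proof:** Given $\beta$, let $U$ be the set of nodes out of range, and replace $\beta_v$ by $o_v$ for all $v\in U$. Call a block disturbed if it reads a node of $U$. A disturbed block increases by at most $C$, since it was nonnegative before. By B2, every block therefore changes by at most

$$-g\,\mathbf 1\{\text{its owner is in }U\}+(C+g)\,\mathbf 1\{\text{it is disturbed}\}.$$

A node $v$ in layer $j(v)$ disturbs at most $\Lambda n_v$ blocks, each of weight at most $W^{D-j(v)-1}$. Hence $F$ changes by at most

$$\sum_{v\in U}n_vW^{D-j(v)-1}\bigl(\Lambda(C+g)-gW\bigr),$$

which is negative if $U\neq\emptyset$. So $F$ attains its minimum, and only on $\prod_vK_v$.

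At a minimizer, let $\Phi$ be the mean of the blocks of a node $v$ in layer $j$, as a function of that node. By B2, $\Phi$ is minimized at some $t\in K_v$. Moving $\beta_v$ to $t$ cannot lower $F$, so

$$0\le n_vW^{D-j}\bigl(\Phi(t)-\Phi(\beta_v)\bigr)+\Lambda n_vCW^{D-j-1}.$$

This is the last assertion. ∎

### 4.2 Gates

Put $r(t)=r_0(\eta_0+t)-r_0(\eta_0)\ge0$. A *regression block*, with owner $\gamma$ and reading $\theta\in\mathbb R^p$, is a finite sum

$$G(\theta,\gamma)=\sum_iw_iL_i(b_i+a_i'\theta+c_i\gamma)$$

with rational $w_i>0$ and rational $c_i\ne0$. Each $L_i$ is either $r$, or $\ell(y,\cdot)$ for a precise outcome, or $\int\ell(y,\cdot)\,d\nu_i(y)$ for an interval-valued outcome. In the last case $G$ depends on the completion. A *$\kappa$-perturbation* of $G$ changes each $b_i$ by at most $\kappa$. We write $\Delta G(\theta,\gamma)=G(\theta,\gamma)-G(\theta,0)$.

**Definition 4** *Let $K\subseteq\mathbb R^p$ be compact and $0<\varepsilon<1$. The block $G$ **confines** on $K$ with radius $R$ if*

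$$\Delta G(\theta,\gamma)\ge1\qquad(\theta\in K,\ |\gamma|\ge R).$$

*It is an **$\varepsilon$-gate** for $f:K\to\mathbb R$ if, in addition,*

$$\bigl|\Delta G(\theta,\gamma)-\gamma^2+2\gamma f(\theta)\bigr|\le\varepsilon^2\qquad(\theta\in K,\ |\gamma|\le R).$$

*The inequalities are required to hold for all $\kappa$-perturbations of $G$, for some $\kappa>0$.*

**Lemma 4.2** *Take $m$ copies of an $\varepsilon$-gate for $f$, each possibly $\kappa$-perturbed, with arguments $\theta_1,\dots,\theta_m\in K$. If $\hat\gamma$ minimizes their mean up to $\varepsilon^2$, then $\hat\gamma$ is within $2\varepsilon$ of $\bar f=\frac1m\sum_if(\theta_i)$.*

**Proof:** The two inequalities at $\gamma=\pm R$ give $|f|\le R/2$. Let $\Phi$ be the mean of the functions $\Delta G$. Since $\Phi(0)=0$, confinement gives $|\hat\gamma|<R$. Therefore

$$(\hat\gamma-\bar f)^2-\bar f^2-\varepsilon^2\le\Phi(\hat\gamma)\le\Phi(\bar f)+\varepsilon^2\le-\bar f^2+2\varepsilon^2 .$$

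Thus $(\hat\gamma-\bar f)^2\le3\varepsilon^2$. ∎

A *smoothing* of a function $L$ is $S(t)=\int L(t+b)\psi(b)\,db$, where $\psi$ is a smooth probability density supported in $[-1,1]$. A *discretization* of a positive combination of smoothings replaces the weighted integrals by Riemann sums and rounds the weights to rationals. Fine discretizations, and their small perturbations, are uniformly close to the original on compact sets. The next lemma supplies the quadratic term of a gate, together with control outside compact sets.

**Lemma 4.3** *There are a smoothing $S$ of $r$, numbers $c,\lambda_1,\lambda_2>0$ and points $b_1,b_2$ such that*

$$P(t)=\sum_{j=1,2}\lambda_j\bigl(S(b_j+t)+S(b_j-t)\bigr)$$

*satisfies $P''(0)=2$ and $P(t)-P(0)\ge c\min(t^2,1)$ for all $t$. Every sufficiently fine discretization of $P$, and each of its $1$-perturbations, is at least $P(0)+c$ for $|t|\ge5$.*

**Proof:** Let $g_1=\inf_{|t|\ge1}r(t)>0$, and choose $\psi$ so concentrated that $S(0)<g_1/2$. Since $S\ge g_1$ outside $(-2,2)$, the function $S$ has a largest global minimizer $b_1\in(-2,2)$. Put $P_1(t)=S(b_1+t)+S(b_1-t)$. For $t\ne0$ one of the two arguments exceeds $b_1$, so $P_1(t)>P_1(0)$. Also $P_1\ge2g_1$ for $|t|\ge4$. Thus $0$ is a well separated minimizer of $P_1$.

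The function $S$ is nonconstant and bounded below, hence not concave. Choose $b_2$ with $S''(b_2)>0$, and put $P_2(t)=S(b_2+t)+S(b_2-t)$. There are $c_2,t_0>0$ with $P_2(t)-P_2(0)\ge c_2t^2$ for $|t|\le t_0$.

Let $P=P_1+\lambda P_2$. Since $P_2\ge0$, for small $\lambda>0$ the difference $P(t)-P(0)$ is bounded below by a positive constant on $|t|\ge t_0$. This gives the quadratic lower bound, and $P''(0)>0$. For small $\lambda$ we also have $P(0)<g_1$.

If $|t|\ge5$, all arguments of $r$ in a perturbed discretization of $P_1$ have modulus at least $5-2-1-1=1$. A fine discretization of $P$ is therefore at least $\frac32g_1$ there. Finally, multiply $P$ by $2/P''(0)$. ∎

Let $\mathcal F_p$ be the linear span of the functions $\theta\mapsto S'(b+a'\theta)$ on $\mathbb R^p$, where $S$ ranges over the smoothings of the functions $\ell(y,\cdot)$, $y\in\mathcal Y$.

**Lemma 4.4** *(i) For every $f\in\mathcal F_p$, compact $K$ and $0<\varepsilon<1$, there is an $\varepsilon$-gate for $f$ on $K$ that uses only precise outcomes.*

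*(ii) If some $\ell(y,\cdot)$ is not a polynomial of degree at most $j$, then every polynomial of degree at most $j$ is a locally uniform limit of members of $\mathcal F_p$. For $j=1$ this applies to every loss.*

**Proof:** (i) By choosing the signs appropriately, we find a positive combination $V(\theta,t)$ of functions $S(b+a'\theta\pm t)$ with $\partial_tV(\theta,0)=-2f(\theta)$. Since $V$ is smooth and nonnegative, there is a $C$ such that, for $\theta\in K$ and all $t$,

$$V(\theta,0)\le C,\qquad V(\theta,t)-V(\theta,0)\ge-C\min(|t|,1).$$

For $\tau>0$ put

$$G_\tau(\theta,\gamma)=\tau^{-2}P(\tau\gamma)+\tau^{-1}V(\theta,\tau\gamma).\tag{1}$$

With $z=\min(|\gamma|,1/\tau)$ we have $\Delta G_\tau\ge cz^2-Cz$. Fix $R$ such that $cz^2-Cz\ge2$ for $z\ge R$. For $\tau\le1/R$ it follows that $\Delta G_\tau\ge2$ on $|\gamma|\ge R$.

As $\tau\to0$, Taylor's formula gives $\Delta G_\tau\to\gamma^2-2\gamma f(\theta)$ uniformly on $K\times[-R,R]$. Fix a rational $\tau\le1/R$ for which the error is at most $\varepsilon^2/2$.

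Let $G$ be a discretization of $G_\tau$. If it is fine enough, $G$ and its small perturbations differ from $G_\tau$ by at most $\varepsilon^2/4$ on $K\times[-5/\tau,5/\tau]$. Both gate inequalities then hold on that set. For $|\gamma|\ge5/\tau$ we drop the nonnegative terms coming from $V$ and use Lemma 4.3:

$$\Delta G\ge\tau^{-2}(P(0)+c)-\bigl(\tau^{-2}P(0)+C\tau^{-1}+1\bigr)\ge1.\tag{2}$$

(ii) The polynomials of degree at most $j$ are closed under locally uniform limits, so some smoothing $S$ is not among them. For each $i\le j$ choose $b$ with $S^{(i+1)}(b)\ne0$. The $i$-th difference quotients of $s\mapsto S'(b+s\,a'\theta)$ at $s=0$ lie in $\mathcal F_p$. They converge locally uniformly to $S^{(i+1)}(b)(a'\theta)^i$, and powers of linear forms span the polynomials. The hypothesis holds for $j=1$ because $r_0$ is not affine. ∎

The interval-valued outcomes enter through two further kinds of block.

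**Lemma 4.5** *Let $0<\varepsilon<1$.*

*(i) For every loss there is an **input block**, reading no node, that confines under all completions with a common radius and a common $\kappa$. For each $t\in[-1,1]$, some pure completion makes it an $\varepsilon$-gate for a constant within $\varepsilon$ of $t$.*

*(ii) Let $\ell$ have type II, let $\varphi$ be affine and let $K$ be compact. There is a block that, under each completion, is an $\varepsilon$-gate on $K$ for a function within $\varepsilon$ of $\sigma\varphi$, for some $\sigma\in[-1,1]$. The radius and $\kappa$ do not depend on the completion, and $\sigma=\pm1$ are attained by pure completions.*

**Proof:** (i) There are $y_0<y_1$ such that $\ell(y_0,\cdot)-\ell(y_1,\cdot)$ is not constant, since otherwise $r_0$ and $r_1$ would have the same minimizers. For a suitable common density $\psi$, their smoothings satisfy $S_0'(b)\ne S_1'(b)$ at some $b$. For $0\le\pi\le1$ let

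$$V_\pi(t)=\lambda\bigl((1-\pi)S_0(b+t)+\pi S_1(b+t)\bigr)+V^*(t),$$

where $V^*$ is a positive combination as in Lemma 4.4. Since $\mathcal F_0=\mathbb R$, we can choose $\lambda>0$ and $V^*$ such that $\pi\mapsto-V_\pi'(0)/2$ maps $[0,1]$ affinely onto $[-1,1]$.

Construction (1) works uniformly in $\pi$. In its discretization, replace each mixture of $\ell(y_0,\cdot)$ and $\ell(y_1,\cdot)$ by $N\ge1/\varepsilon$ equally weighted observations with outcome $[y_0,y_1]$. Pure completions then produce $\pi=0,1/N,\dots,1$.

Estimate (2) uses only that the terms from $V$ are nonnegative and are bounded at $\gamma=0$. Choose $C$ at the outset so that this bound holds for all outcomes in $[y_0,y_1]\cap\mathcal Y$. Then the block confines with radius $5/\tau$ under every completion.

(ii) Choose a compact interval of outcomes on which the continuous function $A$ has oscillation $\omega>0$. For completions $\nu,\tilde\nu$ of two observations with this interval, put

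$$V(\theta,t)=\frac1{M\omega}\left(\int\ell(y,M\varphi(\theta)+t)\,d\nu(y)+\int\ell(y,M\varphi(\theta)-t)\,d\tilde\nu(y)\right).$$

Then

$$-\tfrac12\partial_tV(\theta,0)=\sigma\varphi(\theta)+\frac1{M\omega}\int B\,d(\nu-\tilde\nu),\qquad\sigma=\frac1\omega\int A\,d(\tilde\nu-\nu).$$

Here $|\sigma|\le1$, and point masses at the extrema of $A$ give $\sigma=\pm1$. Fix $M$ so large that the second term has modulus at most $\varepsilon$, with $M\omega$ rational. Now $V$ is a nonnegative polynomial whose coefficients are bounded uniformly in the completion. Construction (1) therefore applies uniformly, and $V$ needs no smoothing. ∎

### 4.3 Networks as Data Sets

A *network* is a layered set of nodes in which each node owns one or more copies of a regression block. The copies may read different nodes. Each must confine, uniformly over completions, on the product of the ranges of the nodes it reads. If the radius is $R$, the owner has range $[-R,R]$ and $o_v=0$.

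**Proposition 4.6** *For every network and every $\varepsilon>0$ there is a regular data set with rational covariates whose coefficients are the nodes, the intercept and one further coefficient, such that:*

*(i) Each completion of the data induces a completion of the blocks, and each pure completion of the blocks is induced by a pure completion of the data.*

*(ii) At every minimizer of every $F_\nu$, each node is in range and minimizes the mean of its $\kappa$-perturbed blocks up to $\varepsilon^2$.*

*Suppose a family of networks uses finitely many different regression blocks, has boundedly many layers, and satisfies B3 with a common $\Lambda$. Then the data sets can be constructed in polynomial time, with entries in a fixed finite set and with $n$ at most a constant times the number of blocks. For any fixed $\delta>0$, the column-normalized $X'X$ can be made to lie within $\delta$ of the identity.*

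**Proof:** Add two initial layers, consisting of the intercept $\alpha_0$ and of a node $\alpha_1$. Their blocks are $r_0(\alpha_0)$ and $r_1(\alpha_0+\alpha_1)$, and each owns as many copies as the network has blocks. Their points $o_v$ are $\eta_0$ and $\eta_1-\eta_0$, and their ranges are the intervals of radii $\kappa_0$ and $\kappa_1$ around these points. Well separation gives B2 for $\alpha_0$. It also gives B2 for $\alpha_1$, once $\kappa_0$ is small enough in relation to $\kappa_1$.

Represent a term $L_i(b_i+a_i'\theta+c_i\gamma)$ by a row with the corresponding outcome and with linear predictor

$$\alpha_0+\tilde b_i\alpha_1+\tilde a_i'\theta+c_i\gamma .$$

Here $\tilde a_i$ and $\tilde b_i$ are rational approximations of $a_i$ and $(b_i-\eta_0)/(\eta_1-\eta_0)$. If $L_i=r$, use instead one such row for each member of the sample defining $r_0$, with $\tilde b_i$ close to $b_i/(\eta_1-\eta_0)$. This changes the objective only by a constant.

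For good approximations and small $\kappa_0,\kappa_1$, the resulting block is a $\kappa$-perturbation of the original whenever $\alpha_0$, $\alpha_1$ and $\theta$ are in range. So B1–B3 hold uniformly over completions. Apply Lemma 4.1 with an integer $W$ so large that $\Lambda C/W\le\varepsilon^2$. Clear denominators and realize all weights by repeating rows. The completions of the repetitions of a row enter $F_\nu$ only through their average, which is again a completion. This proves (i), (ii) and regularity.

For a family as described, all these choices can be made once, so only the claim about $X'X$ remains. Write $X=X_1+X_2$, where $X_1$ retains in each row only the entry of the owner. The columns of $X_1$ are orthogonal. For a node $v$ in layer $j$, its column in $X_1$ has squared length at least a constant times $n_vW^{D-j}$. By B3, its column in $X_2$ has squared length $O(n_vW^{D-j-1})$.

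Each row has boundedly many nonzero entries. The Cauchy–Schwarz inequality therefore gives $\|X_2u\|^2\le O(1/W)\|X_1u\|^2$ for all $u$. The claim follows for a sufficiently large constant $W$. ∎

From now on networks are realized in this way, with $\varepsilon$ no larger than the accuracy of any gate they use. Statements about the values of nodes refer to all minimizers under all completions, unless a completion is specified.

**Corollary 4.7** *Let $\theta$ be a vector of nodes, let $K$ be the product of their ranges, and let $\varepsilon>0$.*

*(i) Let $\ell$ have type III and let $f$ be continuous on $K$. One can append finitely many nodes, the last of which is within $\varepsilon$ of $f(\theta)$. One node suffices if some $\ell(y,\cdot)$ is not a polynomial.*

*(ii) Let $\ell$ have type II or III and let $\varphi$ be affine. One can append a **multiplier**: finitely many nodes, the last of which is within $\varepsilon$ of $\sigma\varphi(\theta)$ for some $\sigma\in[-1,1]$. Either of the values $\sigma=\pm1$ can be enforced by a pure completion of the appended blocks.*

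**Proof:** (i) Approximate $f$ on $K$ by a polynomial. If some $\ell(y,\cdot)$ is not a polynomial, Lemmas 4.2 and 4.4 finish the proof.

In general, evaluate the polynomial in finitely many steps, each of degree at most two in $\theta$ and the earlier results. By uniform continuity, errors of at most $3\varepsilon'$ per step cause an arbitrarily small total error on $K$ when $\varepsilon'$ is small. Fix such an $\varepsilon'$, and choose the gates one after another. For each step, Lemma 4.4 gives an $\varepsilon'$-gate for a function within $\varepsilon'$ of that step on the ranges already determined. Lemma 4.2 bounds the error of the step by $3\varepsilon'$.

(ii) For type II use Lemma 4.5(ii) with accuracy $\varepsilon/3$. For type III append a node $\xi$ owning an input block of accuracy $1/10$, and put $\chi(\xi)=\max(-1,\min(1,2\xi))$. Pure completions can force $\xi$ to within $3/10$ of $\pm1$, and hence force $\chi(\xi)=\pm1$. Now apply (i) to $\chi(\xi)\varphi(\theta)$. ∎

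## 5 Geometrical Properties of Collection Regions

We now prove parts (a)–(c) of Theorem 3.1. Part (a) is essentially known [3, 8, 21, 22] and is included for completeness.

**Proof of Theorem 3.1(a):** Regularity implies that $X$ has full column rank. With $H=(X'X)^{-1}X'$, the minimizer of $F_\nu$ is $Hm$, where $m_i=\int h\,d\nu_i$. These numbers vary independently between the extremes $\underline h_i$ and $\overline h_i$ of $h$ on the admissible outcomes of row $i$. Thus $SCR$ is a zonotope, and

$$\max_{\beta\in SCR}\beta_j=\sum_i\max(H_{ji}\underline h_i,\ H_{ji}\overline h_i).$$

The minimum is analogous. Limits of projections of zonotopes are zonoids.

For the converse, choose $y_0<y_1$ with $h(y_0)\ne h(y_1)$. We use a square triangular design, so that every row is fitted exactly. Rows with predictors $\alpha_0$ and $\alpha_0+\alpha_1$ and outcomes $y_0$ and $y_1$ fix $\alpha_0$ and $\alpha_1\ne0$. Rows with predictors $\alpha_0+\theta_j$ and outcome $[y_0,y_1]$ let $\theta$ range over a cube. For any linear function $\varphi_j$, a row with outcome $y_0$ and predictor $\alpha_0+\gamma_j-\varphi_j(\alpha_1,\theta)$ forces $\gamma_j=\varphi_j(\alpha_1,\theta)$. Hence every affine image of a cube, that is, every zonotope, is a marginal region. ∎

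**Proof of Theorem 3.1(b):** Use two multipliers of accuracy $1/10$, with outputs $\theta\approx\sigma\cdot1$ and $\gamma\approx\sigma'\theta$. Every point of the marginal region for $(\theta,\gamma)$ satisfies $|\gamma|\le|\theta|+1/10$. The choices $\sigma=\sigma'=1$ and $\sigma=\sigma'=-1$ give two points whose midpoint has $|\theta|\le1/10$ and $\gamma\ge8/10$. So this projection is not convex, and neither is $SCR$. ∎

For (c) we need the elementary restriction that convexity of the loss does impose.

**Proposition 5.1** *If $\ell$ is convex in $\eta$, the $SCR$ of a regular data set is compact and connected.*

**Proof:** Under weak convergence the completions form a compact connected metrizable space, and $F_\nu(\beta)$ is jointly continuous. The set $\Gamma=\{(\nu,\beta):\beta\in\operatorname{argmin}F_\nu\}$ is therefore closed, and it is compact by regularity. Its fibres over $\nu$ are nonempty and convex.

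If $\Gamma$ were split into two nonempty closed sets, each fibre would lie in one of them. Their projections would then split the space of completions. So $\Gamma$ is connected, and $SCR$ is a continuous image of it. ∎

**Proof of Theorem 3.1(c):** Let $E\subseteq\mathbb R^k$ be nonempty, compact and connected. Cover it by finitely many open $\varepsilon$-balls with centres in $E$. Their intersection graph is connected. A walk through all its vertices gives a polygonal path $f:[-1,1]\to\mathbb R^k$ whose image is within Hausdorff distance $\varepsilon$ of $E$. Extend $f$ continuously to $\mathbb R$ by constants.

Take a node $\xi$ owning an input block. By Lemmas 4.2 and 4.5, we can make it so accurate that, for each $t\in[-1,1]$, some pure completion forces $\|f(\xi)-f(t)\|\le\varepsilon$. By Corollary 4.7(i), append nodes $\gamma_1,\dots,\gamma_k$ with $|\gamma_j-f_j(\xi)|\le\varepsilon$.

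Under every completion, $\gamma$ lies within $\sqrt k\,\varepsilon$ of the path. Conversely, each point of the path is within $(1+\sqrt k)\varepsilon$ of a value of $\gamma$ under a pure completion. The projections of both $SCR$ and $SCR^\circ$ onto $\gamma$ are therefore within $(2+\sqrt k)\varepsilon$ of $E$.

If some $\ell(y,\cdot)$ is not a polynomial, the only other coefficients are $\alpha_0$, $\alpha_1$ and $\xi$. The last assertion follows from Proposition 5.1, since limits of compact connected sets are connected. ∎

In logistic regression with five coefficients and some missing outcomes, for example, the region for two of the coefficients can be arbitrarily close to a circle or to a spiral with any number of turns.

## 6 Computational Properties of Collection Regions

For a graph with $m$ edges, let $\mu$ be the largest fraction of edges in a cut. We use the following result [5]. There are constants $1/2\le\mu_0<\mu_1\le1$ such that, for graphs of degree at most three, it is NP-hard to distinguish $\mu\le\mu_0$ from $\mu\ge\mu_1$. We may assume that there are no isolated vertices.

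**Proof of Theorem 3.1(d):** A convex function on a cube is maximized at a vertex, so

$$\max_{|\theta_i|\le s}\ \frac1m\sum_{\text{edges }ij}\frac{|\theta_i-\theta_j|}2=\mu s\qquad(s\ge0).\tag{3}$$

Fix $\mu_*\in(\mu_0,\mu_1)$. Choose $T$ with $(\mu_0/\mu_*)^T\le\delta/2$ and $(\mu_1/\mu_*)^T\ge2$, and then $\varepsilon$ with $6\cdot2^T\varepsilon\le\delta/2$.

Starting from the constant $z_0=1$, build $T$ stages. Stage $t$ consists of the following parts, each of accuracy $\varepsilon$:

1. for each vertex $i$, a multiplier with output $\theta_i\approx\sigma_iz_{t-1}$;
2. for each edge $ij$, a multiplier with output $u_{ij}\approx\sigma_{ij}(\theta_i-\theta_j)/2$;
3. a node $z_t\approx\frac1{m\mu_*}\sum u_{ij}$.

The node $z_t$ owns one block per edge. These blocks are copies of a gate for an approximation of $u\mapsto u/\mu_*$, as provided by Lemmas 4.2 and 4.4.

By (3) and $\mu_*\ge1/2$, under every completion

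$$|z_t|\le\frac{\mu(|z_{t-1}|+\varepsilon)+\varepsilon}{\mu_*}+\varepsilon\le\frac\mu{\mu_*}|z_{t-1}|+5\varepsilon .$$

Since $\mu/\mu_*\le2$, it follows that $|z_T|\le(\mu/\mu_*)^T+\delta/2$. If $\mu\le\mu_0$, this is at most $\delta$.

Now let the signs $\sigma_i$ describe a maximum cut, and choose the signs $\sigma_{ij}$ so that $\sigma_{ij}(\sigma_i-\sigma_j)\ge0$. A pure completion enforces these signs in all stages, and then $|z_t-(\mu/\mu_*)z_{t-1}|\le5\varepsilon$. If $\mu\ge\mu_1$, this gives $z_T\ge2-\delta/2\ge1$. Reversing all $\sigma_{ij}$ in the last stage gives $z_T\le-1$.

Within a stage, all vertex multipliers are copies of one subnetwork, and so are all edge multipliers. Hence the number of layers and the list of different blocks do not depend on the graph. Each $z_t$ owns $m$ blocks and is read by $O(m)$ blocks. Every other node is read by boundedly many blocks, because the degree is bounded. So B3 holds with a common $\Lambda$. Proposition 4.6 now yields data sets with $O(m)$ rows and all the stated properties, with $z_T$ as the last coefficient. ∎

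**Remark 6.1** The covariate of $z_T$ is bounded away from zero in a fixed fraction of the rows, so the gap is not an effect of shrinking units. If we add $1/2$ to the function computed by the last gate and take $\delta=1/4$, the coefficient either is always positive or takes both signs. Deciding whether the sign of a coefficient is identified is therefore coNP-hard.

One might suspect that the hardness comes from gross misspecification. For symmetric location losses it persists in the classical setting of robust regression.

**Proposition 6.1** *Let $\ell(y,\eta)=\rho(y-\eta)$ on $\mathcal Y=\mathbb R$, where $\rho\ge0$ is continuous and even, has a well separated minimizer, and is not a quadratic polynomial. Then the data sets in Theorem 3.1(d) can be chosen so that, under some pure completion, the outcomes at each covariate value are symmetric about $0$. They are thus compatible with a correctly specified linear model with symmetric errors.*

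**Proof:** Take $r_0=\rho$ and $\eta_0=0$. The offsets $b_i$ can be moved into the outcomes, so we omit the node $\alpha_1$. To every row $(x,\underline y,\overline y)$ add the mirror row $(x,-\overline y,-\underline y)$. Completing mirror rows by opposite values gives the required symmetry.

Up to a factor of two, each block becomes $\frac12\bigl(G(\theta,\gamma)+G(-\theta,-\gamma)\bigr)$, with the two parts completed independently. All ranges are symmetric, so confinement is preserved, and a gate for $f$ becomes a gate for the odd part of $f$. An input block keeps its property: complete it for $t$ and its mirror for $-t$. It therefore suffices to compute only odd functions.

Since $\rho$ is even, it is not a polynomial of degree at most three. By Lemma 4.4, linear functions and products of three nodes are available. These odd steps generate all odd polynomials, so Corollary 4.7(i) holds for all odd continuous functions.

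For linear $\varphi$, use $\chi(\xi)\chi(\xi')\varphi(\theta)$ as the multiplier, with two input nodes. Replace the constant $z_0$ by a node within $\varepsilon$ of $\chi(\xi)$, for a further input node $\xi$. This adds at most $2^T\varepsilon$ to the final error, which our choice of $\varepsilon$ allows. The rest of the reduction is unchanged. ∎

## 7 An Exact Illustration: Quantile Regression

For the check loss $\rho_q(t)=t(q-\mathbf 1\{t<0\})$ with $0<q<1$ and $\mathcal Y=\mathbb R$, the networks can be made exact. This sharpens both the geometrical and the computational statement.

**Lemma 7.1** *Consider input nodes ranging over compact intervals, followed by nodes that are each the median of an odd number of affine functions of earlier nodes. The set of possible value vectors of the nodes is a marginal region for the check loss, with the intercept as the only other coefficient.*

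**Proof:** Give the intercept $\alpha_0$ a row with predictor $\alpha_0$ and outcome $0$. Give an input $\xi$ a row with predictor $\alpha_0+\xi$ and its interval as outcome. For each affine function $b+a'\theta$ of a median node $\gamma$, take the two rows with predictors $\alpha_0\pm(\gamma-a'\theta)$ and outcomes $\pm b$. At $\alpha_0=0$ their losses add up to $|b+a'\theta-\gamma|$.

Order the nodes with $\alpha_0$ first. Working backwards, repeat the rows of each node $v$ so often that $\min(q,1-q)$ times the multiplicity exceeds the Lipschitz constant, in $\beta_v$, of all rows of later nodes. Minimizers exist because $X$ has full column rank.

Changing one coordinate at a time shows that every minimizer has $\alpha_0=0$, has each input in its interval, and has each other node equal to its median. An input equals $y$ if all its rows are completed by $y$. ∎

**Theorem 7.2** *(a) For the check loss, the marginal regions in $\mathbb R^k$ are exactly the nonempty connected finite unions of convex polytopes.*

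*(b) For rational $q$ and regular rational data, the bounds on a coefficient can be computed by $(2n)^{O(d)}$ linear programs. It is NP-hard to distinguish whether the region of a coefficient is $\{0\}$ or $[0,1]$. Under the exponential time hypothesis this cannot be done in time $f(d)L^{o(d)}$ for any computable $f$, where $L$ is the input length.*

**Proof:** (a) Let $I_i(\beta)$ be $\{-q\}$, $[-q,1-q]$ or $\{1-q\}$, according as $x_i'\beta$ lies below, in or above $[\underline y_i,\overline y_i]$. This is the union over $\nu_i$ of the subdifferentials of the loss of row $i$ at $x_i'\beta$. Hence $\beta\in SCR$ if and only if $0\in\sum_iI_i(\beta)x_i$.

This condition is constant on each face of the arrangement of the hyperplanes $x_i'\beta=\underline y_i$ and $x_i'\beta=\overline y_i$. By Proposition 5.1, $SCR$ is therefore a connected finite union of polytopes, and so are its projections.

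Conversely, write such a set as $Q_1\cup\dots\cup Q_m$, allowing repetitions, with points $p_0,\dots,p_m$ such that $p_{j-1},p_j\in Q_j$. Let $N$ exceed the number of vertices of every $Q_j$. Triangulate the slab $[j-1,j]\times[0,1]^N$ so that some $N$-simplex of the triangulation lies in its interior. Map the vertices of this simplex onto the vertices of $Q_j$. Map the vertices on the face $\{j\}\times[0,1]^N$ to $p_j$, and all others to $p_{j-1}$.

The piecewise affine extension maps the slab onto $Q_j$ and is constant on both end faces. These maps therefore fit together to a continuous piecewise affine map from a box onto the union.

A continuous piecewise affine function on a box is a maximum of minima of finitely many affine functions [19]. On bounded sets, the maximum and the minimum of two numbers are their medians with a large positive and a large negative constant, respectively. Lemma 7.1 completes the proof.

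(b) The arrangement has $(2n)^{O(d)}$ faces, and they can be enumerated by inserting the hyperplanes one at a time. For each face, one linear program tests the condition in (a), and another optimizes the coefficient over its closure.

For the lower bound we count satisfied inequalities, as in the hardness results for maximum feasible subsystems [12]. Take a graph on $\{1,\dots,N\}$ with at least one edge, and an integer $k\ge2$. Put $s_u=2N^2u+u^2$. The sum $s_u+s_v$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$. With inputs $\xi_1,\dots,\xi_k\in[0,3N^3]$, form the pairs of affine functions

$$1\pm4(\xi_i-s_u)\qquad\text{and}\qquad1\pm4(\xi_i+\xi_j-s_u-s_v),$$

the first for all $i$ and all vertices $u$, the second for all $i<j$ and all edges $uv$.

In every pair one function is at least $1$. Both are positive exactly when the bracket has modulus less than $1/4$. For a given $i$, or a given $i<j$, this happens for at most one pair.

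Let $M$ be the number of pairs, and let $\gamma$ be the $(M+k(k+1)/2)$-th largest of the $2M$ functions. This is a median after padding with constants. Let $\gamma'$ be the median of $0$, $\gamma$ and $1$.

If $\gamma>0$, each $\xi_i$ is within $1/4$ of some $s_{u_i}$. Each $s_{u_i}+s_{u_j}$ is then within $3/4$ of the sum belonging to an edge, and so equals it. Thus $u_1,\dots,u_k$ form a clique. Conversely, a clique gives $\gamma'=1$ at $\xi_i=s_{u_i}$, while $\gamma'=0$ at $\xi=0$. The region of $\gamma'$ is therefore $[0,1]$ if there is a $k$-clique, and $\{0\}$ otherwise.

The data set of Lemma 7.1 has $d=k+3$. Its size is polynomial, since there are only four layers including the intercept. The clique problem is NP-hard, and under the exponential time hypothesis it has no algorithm with running time $f(k)N^{o(k)}$ [10]. ∎

## 8 Concluding Remarks

The collection region can be defined for any loss, but among the losses of Definition 1 its convex geometry belongs to least squares alone. So does its efficient computation, unless $P=NP$. For convex losses of type III, connectedness is the only restriction on the shape of marginal regions that survives in the limit.

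This adds a point to the comparison made in [21]. In a model with a monotone link, the marrow region is cut out by linear inequalities and stays convex. The protection against misspecification that the collection region offers costs no convexity under squared loss, but under other losses it can cost a great deal. The results also give a reason for approaches that apply least squares to transformed outcomes or to nonparametric bounds [9, 22].

Our statements concern the worst case, and particular classes of designs may well be tractable. The lower bound in terms of $d$ is proved only for quantile regression. For type II we have shown nonconvexity and hardness, but we have not determined which shapes occur. Estimators that do not minimize a sum of losses lie outside the classification, and they are a natural place to look for robust regions with computable bounds.
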